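\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}^{\mathsf{Tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tM}{\widetilde M}
\newcommand{\lup}{\widehat\ell}
\newcommand{\llo}{\underline\ell}

\title{A Short Proof of the Sharp Trigger Regret Bound\\
in Extensive-Form Games via Nested Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensive-Form Correlated Equilibria (EFCE) can be learned by having each player minimize her trigger regret. Bai, Jin, Mei, Song and Yu (2022) showed that their Balanced EFCE-OMD algorithm has trigger regret $\widetilde{\mathcal O}(\sqrt{H^4XAT})$ with high probability under bandit feedback, for horizon $H$, $X$ information sets, $A$ actions and $T$ episodes. We give a short, self-contained proof of this theorem, with the same algorithm, parameters and logarithmic factor. We view the algorithm as nested Hedge on a single tree, where the fixed-point equation makes the whole stability term linear in the loss estimate. Stability and bias are then bounded together by a multiple of the estimated loss of one policy, as in the analysis of Exp3-IX. No Hessian or variance computation is needed. The proof also shows that the algorithm's trigger-dependent exploration bonus can be removed.
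\end{abstract}

\section{Introduction}

Extensive-Form Games (EFGs) describe sequential play under imperfect information. A standard solution concept for general-sum EFGs is the Extensive-Form Correlated Equilibrium (EFCE)~\cite{vonstengel}, which the average play approaches when all players have sublinear \emph{trigger regret}~\cite{celli,farina}. Under \emph{bandit feedback}, a player must control this regret while seeing only her own trajectory in each episode.

The main theorem of Bai, Jin, Mei, Song and Yu~\cite[Section 4]{source} states that Balanced EFCE-OMD does so at the rate $\widetilde{\mathcal O}(\sqrt{H^4XAT})$. Their proof~\cite[Appendix F]{source}, the only one we know of, treats the two levels of the algorithm separately. It expands the inner log-partition functions using a Hessian computation adapted from~\cite{balanced}, bounds the remainders uniformly so that the outer function can be expanded too, and then controls two second-order terms and two bias terms one at a time. This takes nine lemmas, in addition to three results from~\cite{balanced} and the inequalities of Freedman and Azuma--Hoeffding.

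In this paper, we show that most of this work disappears if the two levels are kept together. Our contributions are the following.
\begin{itemize}
\item We prove the theorem in full (Theorem~\ref{thm:main}) from one pathwise inequality and one exponential moment bound. The only result we quote in the proof is Azuma--Hoeffding. The explicit constant is $14$, compared with $200$ in~\cite{source}.
\item We show that the adaptive loss estimator, one of the two modifications that define Balanced EFCE-OMD, is unnecessary. The same proof covers a single estimator shared by all triggers (Section~\ref{sec:main}).
\end{itemize}

\subsection{Related work}

\paragraph{Trigger regret and correlated equilibrium}
Trigger regret minimization under full feedback is studied in~\cite{gordon,celli,farina,anagnostides}. Farina et al.~\cite{farina} describe a mixture of trigger modifications by a distribution over triggers and one subtree policy per trigger, and~\cite{source} identifies its algorithms as mirror descent with a dilated regularizer in these variables. Our auxiliary tree is this parametrization. Song et al.~\cite{song} learn EFCE from bandit feedback by a different method, which needs the opponents to stay fixed over several episodes.

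\paragraph{External regret from bandit feedback}
Implicit exploration (IX) is due to Koc\'ak et al.~\cite{kocak}, and was brought to EFGs by Kozuno et al.~\cite{kozuno}. The outline of our proof and the one-coordinate estimate in Lemma~\ref{lem:ix} follow Neu's analysis of Exp3-IX~\cite{neu}. The balanced policies, their balancing property and the estimator $\lup^t$ below come from~\cite{balanced}. The spliced policies of Lemma~\ref{lem:mass}(c) already appear in~\cite{source}. Better dependence on $H$ is known for external regret~\cite{fiegel-adapt,zhang}, but these results concern other algorithms and do not bound the trigger regret.

\paragraph{Exponential weights on trees}
Nested exponential weights are analyzed by Martin et al.~\cite{martin}. Closest to our Lemma~\ref{lem:hedge} is the work of Fiegel et al.~\cite{fiegel-local}, who decompose dilated mirror descent into local updates on regularized losses, for external regret with a fixed sampling policy. We claim no novelty for this node-by-node decomposition. The new step is to apply it to the whole tree of trigger modifications and to remove one factor from every square at once, as is done on the simplex for Exp3~\cite{auer}.

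\section{Preliminaries}

We use the model of~\cite{source} with lighter notation. Inequalities and quotients of vectors or matrices are entrywise.

\subsection{Extensive-form games and trigger regret}

\paragraph{Tree-form adversarial MDP}
The player has $X$ information sets (infosets) $\cX=\cX_1\sqcup\dots\sqcup\cX_H$ and a set $\cA$ of $A$ actions. Let $\cS_h=\cX_h\times\cA$ and $\cS=\cX\times\cA$, and write
\[
N:=|\cS|=XA .
\]
For $h<H$, the child sets $\cC(\sigma)$, $\sigma\in\cS_h$, are nonempty and partition $\cX_{h+1}$. For $\sigma\in\cS_H$ they are empty. Among infosets and pairs, $\succeq$ means ``equals or descends from'', with $(x,a)\succeq x$.

Before episode $t$, an adaptive adversary picks an initial distribution on $\cX_1$ and, for each $\sigma$, a transition distribution on $\cC(\sigma)$ and a reward distribution on $[0,1]$ with mean $\overline R^t(\sigma)$. The player picks a policy $\mu^t$ and observes a trajectory $(x_h^t,a_h^t,r_h^t)_{h\le H}$. A quantity is \emph{predictable} if it is determined before this trajectory is drawn, and $\E_t$ is the expectation conditional on everything determined by then.

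\paragraph{Policies}
A policy $\mu$ gives a distribution $\mu(\cdot|x)$ at every infoset. We identify it with its sequence form: $\mu(\sigma)$ is the product of its action probabilities along the path ending with $\sigma$. The set $\Pi$ of policies is thus the polytope of $\mu\in\R^{\cS}_{\ge0}$ such that
\begin{equation}\label{eq:flow}
\textstyle\sum_a\mu(x,a)=1\ \text{ for }x\in\cX_1,\qquad
\sum_a\mu(x,a)=\mu(\sigma)\ \text{ for }x\in\cC(\sigma).
\end{equation}
The set $\Pi^x$ of \emph{subtree policies} at $x$ is defined in the same way on the subtree rooted at $x$. Its elements are extended by zero to $\cS$.

\paragraph{Expected and observed losses}
Let $p^t(x)$ be the product of the initial and transition probabilities along the path to $x$. For $(x,a)\in\cS_h$, define
\[
\ell^t(x,a):=p^t(x)\big(1-\overline R^t(x,a)\big),\qquad
c^t(x,a):=\mathbf 1\{(x^t_h,a^t_h)=(x,a)\}\,(1-r_h^t)\in[0,1].
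\]
Then $\ip{\pi}{\ell^t}\in[0,H]$ is the expected total loss of $\pi\in\Pi$, and
\begin{equation}\label{eq:c}
\|c^t\|_1\le H,\qquad \E_t\,c^t(\sigma)=\mu^t(\sigma)\ell^t(\sigma).
\end{equation}

\paragraph{Trigger regret}
For a \emph{trigger} $\tau=(x_\tau,a_\tau)\in\cS$, let $E_\tau$ be the coordinate projection onto $\{\sigma:\sigma\succeq\tau\}$ and let $\mathbf e_\tau$ be the unit vector at $\tau$. Switching to $v\in\Pi^{x_\tau}$ whenever $a_\tau$ is about to be played at $x_\tau$ is the linear map
\[
\phi_{\tau\to v}:=I-E_\tau+v\,\mathbf e_\tau^\top ,
\]
which has nonnegative entries and maps $\Pi$ into $\Pi$. The trigger regret is the maximum of $\sum_t\ip{\mu^t-\phi\mu^t}{\ell^t}$ over the convex hull of these maps. By linearity,
\begin{equation}\label{eq:reg}
\Reg(T)=\max_{\tau\in\cS,\ v\in\Pi^{x_\tau}}\ \sum_{t=1}^T\Big[\ip{E_\tau\mu^t}{\ell^t}-\mu^t(\tau)\ip{v}{\ell^t}\Big].
\end{equation}

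\subsection{Balanced exploration policies}

Let $n_h(x)$ and $n_h(x,a)$ count the infosets $x'\in\cX_h$ with $x'\succeq x$ and $x'\succeq(x,a)$, respectively. The balanced policy $\mu^{\star,h}$ plays $a$ at $x$ with probability $n_h(x,a)/n_h(x)$ in the layers before $h$, and is uniform from layer $h$ on.

For $g\le h$ and $\sigma=(x,a)\in\cS_h$, let $w_g(\sigma)>0$ be the product of the action probabilities of $\mu^{\star,h}$ in layers $g,\dots,h$ of the path to $\sigma$. This is $\mu^{\star,h}_{g:h}(x,a)$ in~\cite{source}. It does not depend on $a$, so we also write $w_g(x)$. Finally, set
\[
w:=w_1,\qquad \|u\|_\star:=\sum_{\sigma\in\cS}\frac{u(\sigma)}{w(\sigma)}\quad\text{for }u\in\R^\cS_{\ge0}.
\]

\section{Balanced EFCE-OMD and its regret bound}\label{sec:main}

Algorithm~\ref{alg} is the Balanced EFCE-OMD algorithm of~\cite{source} in our notation.\footnote{One cumulative sum in the pseudocode of~\cite{source} runs up to $t$. This is a misprint for $t-1$, as the gradient formula defining the algorithm there shows.}

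\begin{algorithm}[ht]
\caption{Balanced EFCE-OMD~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Learning rate $\eta>0$, IX parameter $\gamma>0$.
\FOR{$t=1,\dots,T$}
\STATE For each $g\le H$ and $\tau\in\cS_g$, compute $m^t_\tau\in\Pi^{x_\tau}$ bottom-up over $x\succeq x_\tau$:
\begin{gather*}
G^t_\tau(x,a)=-\eta\sum_{s<t}\tM^s_{(x,a),\tau}+\sum_{x'\in\cC(x,a)}F^t_\tau(x'),\\
F^t_\tau(x)=\frac1{w_g(x)}\log\sum_a e^{w_g(x)G^t_\tau(x,a)},\qquad
m^t_\tau(a|x)\propto_a e^{w_g(x)G^t_\tau(x,a)}.
\end{gather*}
\STATE Compute the distribution $\lambda^t_\tau\propto_\tau\exp\big\{\frac1N\big(-\eta\sum_{s<t}\ip{I-E_\tau}{\tM^s}+F^t_\tau(x_\tau)\big)\big\}$ on $\cS$.
\STATE Let $\phi^t=\sum_\tau\lambda^t_\tau\,\phi_{\tau\to m^t_\tau}$. Play any $\mu^t\in\Pi$ with $\phi^t\mu^t=\mu^t$, and observe $c^t$.
\STATE Form the loss matrix
\[
\tM^t_{\sigma,\tau}=\frac{c^t(\sigma)\,\mu^t(\tau)}{\mu^t(\sigma)+\gamma\big(w(\sigma)+\mu^t(\tau)m^t_\tau(\sigma)\big)}.
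\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Main result}
The following is the main theorem of~\cite{source}, with a smaller constant (proof in Appendix~\ref{app:proof}).

\begin{theorem}[Trigger regret under bandit feedback]\label{thm:main}
Let $\delta\in(0,1)$ and $\iota\ge\log(10XA/\delta)$. Against any adaptive adversary, Algorithm~\ref{alg} with $\eta=\sqrt{XA\iota/(H^4T)}$ and $\gamma=2\sqrt{XA\iota/(H^2T)}$ satisfies, with probability at least $1-\delta$,
\[
\Reg(T)\le14\sqrt{H^4XAT\iota}.
\]
\end{theorem}

\paragraph{Overview of techniques}
The pair $(\lambda^t,m^t)$ is a policy $z^t$ on a tree whose first move chooses a trigger, and Algorithm~\ref{alg} runs nested Hedge on this tree. The usual one-step bound for Hedge, summed over the nodes, gives the stability term $\frac\eta2\sum_j\omega_jz^t(j)q^t(j)^2$. Here $j$ ranges over actions, $\eta\omega_j$ is the local learning rate, and $q^t(j)$ is the estimated loss from $j$ onward. The key observation is that
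\begin{equation}\label{eq:key}
z^t(j)\,q^t(j)\ \le\ \ip{\phi^t}{\tM^t}\ \le\ H\qquad\text{for every }j.
\end{equation}
The first inequality says that a part of the loss is at most the whole. The second holds because $\phi^t\mu^t=\mu^t$ cancels the importance weights; in~\cite{source} it serves only to bound a martingale increment.

By~\eqref{eq:key}, the stability term is at most a linear function of the loss estimate, with coefficients dominated by a multiple of a policy. The IX bias has the same form, so one concentration bound handles both. This replaces the Hessian bound, the uniform remainder bound and the two second-order estimates of~\cite{source}.

\paragraph{Removing the adaptive bonus}
Our proof uses the definition of $\tM^t$ only through the two-sided bound~\eqref{eq:sandwich}, whose upper end is $\lup^t(\mu^t)^\top$ with
\[
\lup^t:=\frac{c^t}{\mu^t+\gamma w}.
\]
Theorem~\ref{thm:main} therefore also holds when the term $\mu^t(\tau)m^t_\tau(\sigma)$ is deleted from the last line of Algorithm~\ref{alg}. The analysis in~\cite{source} relies on that term for its uniform remainder bound.

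\section{Conclusion}

We have analyzed Balanced EFCE-OMD in the manner of Exp3-IX, by treating the choice of a trigger and of its continuation as one decision problem. The argument recovers the theorem of~\cite{source} and allows a simpler loss estimator. It does not improve the dependence on $H$. It would be interesting to know whether the regularizers of~\cite{fiegel-adapt,zhang} can do so on the same tree.

\appendix

\section{Technical tools}

Consider any finite decision tree with root $o$. Each node $y$ has a nonempty action set $J(y)$ and a weight $\omega_y>0$. Each action $j\in J(y)$ has weight $\omega_j:=\omega_y$ and a possibly empty set $\cC(j)$ of child nodes. Given losses $L^t(j)\ge0$, \emph{nested Hedge} computes bottom-up
\begin{equation}\label{eq:nested}
Q^t(j)=\sum_{s<t}L^s(j)+\sum_{y'\in\cC(j)}V^t(y'),\qquad
V^t(y)=-\frac1{\eta\omega_y}\log\sum_{j\in J(y)}e^{-\eta\omega_yQ^t(j)},
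\end{equation}
and plays $z^t(j|y)\propto_j e^{-\eta\omega_yQ^t(j)}$. We write $z^t(j)>0$ for the sequence form, and define the loss from $j$ onward by
\[
q^t(j):=\sum_{k\succeq j}\frac{z^t(k)}{z^t(j)}L^t(k)
=L^t(j)+\sum_{y'\in\cC(j)}\ \sum_{k\in J(y')}z^t(k|y')\,q^t(k).
\]

\begin{lemma}[Regret bound for nested Hedge]\label{lem:hedge}
Let $D$ be the maximum of $\sum_y\sum_{j\in J(y)}z(j)\log|J(y)|/\omega_y$ over policies $z$. For every policy $z$,
\[
\sum_{t=1}^T\ip{z^t-z}{L^t}\le\frac D\eta+\frac\eta2\sum_{t=1}^T\ip{z^t}{L^t}\sum_j\omega_jq^t(j).
\]
\end{lemma}

\begin{proof}
Fix $t$, and let $\Delta Q=Q^{t+1}-Q^t$ and $\Delta V=V^{t+1}-V^t$. By~\eqref{eq:nested},
\begin{equation}\label{eq:incr}
\Delta Q(j)=L^t(j)+\sum_{y'\in\cC(j)}\Delta V(y'),\qquad
\Delta V(y)=-\frac1{\eta\omega_y}\log\sum_{j\in J(y)}z^t(j|y)e^{-\eta\omega_y\Delta Q(j)}.
\end{equation}
If $\Delta Q\ge0$ on $J(y)$, then $0\le\Delta V(y)\le\sum_jz^t(j|y)\Delta Q(j)$ by Jensen's inequality. Induction from the leaves thus gives $0\le\Delta Q\le q^t$. Using $\log r\le r-1$ and $e^{-r}\le1-r+r^2/2$ for $r\ge 0$, we get
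\[
\sum_{j\in J(y)}z^t(j|y)\Delta Q(j)-\Delta V(y)\le\frac{\eta\omega_y}2\sum_{j\in J(y)}z^t(j|y)\,q^t(j)^2 .
\]
Multiply by the value of $z^t$ at the parent action of $y$ (by $1$ if $y=o$) and sum over $y$. By the first identity in~\eqref{eq:incr}, every $\Delta V(y)$ with $y\ne o$ cancels. Since $z^t(j)q^t(j)=\sum_{k\succeq j}z^t(k)L^t(k)\le\ip{z^t}{L^t}$,
\[
\ip{z^t}{L^t}-\Delta V(o)\le\frac\eta2\sum_j\omega_jz^t(j)q^t(j)^2\le\frac\eta2\ip{z^t}{L^t}\sum_j\omega_jq^t(j).
\]
Now sum over $t$. The terms $\Delta V(o)$ add up to $V^{T+1}(o)-V^1(o)$. At every node,
\[
\min_{j\in J(y)}Q^t(j)-\frac{\log|J(y)|}{\eta\omega_y}\le V^t(y)\le\min_{j\in J(y)}Q^t(j).
\]
Unrolling the upper bound gives $V^{T+1}(o)\le\sum_t\ip z{L^t}$, and unrolling the lower bound gives $V^1(o)\ge-D/\eta$.
\end{proof}

We also use the \emph{Azuma--Hoeffding inequality}~\cite[Lemma A.7]{cbl}: if $Y^t\in[0,H]$ is determined by the end of episode $t$, then $\sum_{t\le T}(\E_tY^t-Y^t)\le H\sqrt{T\iota}$ with probability at least $1-e^{-2\iota}$.

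\section{Properties of the game}

\begin{lemma}[Balancing property~\cite{balanced}]\label{lem:balance}
For $x\in\cX_g$ and $m\in\Pi^x$, we have $\sum_{\sigma\succeq x}m(\sigma)/w_g(\sigma)\le N$. For $\pi\in\Pi$, we have $\|\pi\|_\star=N$.
\end{lemma}

\begin{proof}
We show by downward induction on $g\le h$ that layer $h$ contributes exactly $An_h(x)$ to the first sum. For $g=h$, this holds because $w_h(x)=1/A$. For $g<h$, the contribution is
\[
\sum_am(a|x)\frac{n_h(x)}{n_h(x,a)}\sum_{x'\in\cC(x,a)}An_h(x')=An_h(x).
\]
Sum over $h$ for the first claim, and also over $x\in\cX_1$ for the second.
\end{proof}

We say that $u\in\R^\cS$ has \emph{mass at most $k$} if $0\le u\le k\pi$ for some $\pi\in\Pi$.

\begin{lemma}[Properties of mass]\label{lem:mass}
(a) Mass bounds add under sums and scale under nonnegative multiples.

(b) If $u$ has mass at most $k$, then $\ip u{\ell^t}\le kH$ and $\|u\|_\star\le kN$.

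(c) For $\mu\in\Pi$, a layer $g$, and any $v_\tau\in\Pi^{x_\tau}$, the vector $\sum_{\tau\in\cS_g}\mu(\tau)v_\tau$ has mass at most $1$. In particular, so does every subtree policy.
\end{lemma}

\begin{proof}
Part (a) is the convexity of $\Pi$. Part (b) follows from $\ip\pi{\ell^t}\le H$ and Lemma~\ref{lem:balance}. For (c), let $\pi$ equal $\mu$ before layer $g$ and the given vector from layer $g$ on. Then $\pi$ satisfies~\eqref{eq:flow} before layer $g$ because $\mu$ does, at $x\in\cX_g$ because $\sum_a\pi(x,a)=\sum_a\mu(x,a)$, and in later layers because each $v_\tau$ does. For the last claim, choose $\mu$ with $\mu(\tau)=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Recall that $\lup^t=c^t/(\mu^t+\gamma w)$. The theorem follows from two lemmas, proved in Sections~\ref{sec:path} and~\ref{sec:ix}. Both hold for all $\eta,\gamma>0$.

\begin{lemma}[Pathwise bound]\label{lem:path}
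There are predictable vectors $u^t$ of mass at most $\kappa:=\eta H^3+2\gamma H$ such that, for all $\tau\in\cS$ and $v\in\Pi^{x_\tau}$,
\[
\sum_{t=1}^T\Big[\|E_\tau c^t\|_1-\mu^t(\tau)\ip v{\lup^t}\Big]\le\frac{N\log(NA)}\eta+\sum_{t=1}^T\ip{u^t}{\lup^t}.
\]
\end{lemma}

\begin{lemma}[IX concentration]\label{lem:ix}
Let $B>0$ be a constant, and let $f^t\in\R^\cS_{\ge0}$ be predictable with $\|f^t\|_\star\le B$. With probability at least $1-e^{-2\iota}$, we have $\sum_{t\le T}\ip{f^t}{\lup^t-\ell^t}\le2B\iota/\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the inequalities
\begin{align}
\textstyle\sum_t\big[\ip{E_\tau\mu^t}{\ell^t}-\|E_\tau c^t\|_1\big]&\le H\sqrt{T\iota}&&\text{for each }\tau\in\cS,\label{eq:e1}\\
\textstyle\sum_t\mu^t(\tau)\big[\lup^t(\sigma)-\ell^t(\sigma)\big]&\le2\iota/(\gamma w(\sigma))&&\text{for each }\tau,\sigma\in\cS,\label{eq:e2}\\
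\textstyle\sum_t\ip{u^t}{\lup^t}&\le\kappa\,(HT+2N\iota/\gamma).\label{eq:e3}
\end{align}
Each fails with probability at most $e^{-2\iota}$. For~\eqref{eq:e1}, use~\eqref{eq:c} and Azuma--Hoeffding. For~\eqref{eq:e2}, use Lemma~\ref{lem:ix} with $f^t=\mu^t(\tau)\mathbf e_\sigma$ and $B=1/w(\sigma)$. For~\eqref{eq:e3}, use it with $f^t=u^t$ and $B=\kappa N$, together with Lemma~\ref{lem:mass}(b). Since $(N+N^2+1)e^{-2\iota}\le\delta$, all of them hold with probability at least $1-\delta$.

On this event, take any $\tau$ and $v\in\Pi^{x_\tau}$. Multiply~\eqref{eq:e2} by $v(\sigma)$ and sum over $\sigma$. As $\|v\|_\star\le N$ by Lemma~\ref{lem:mass}, this gives $\sum_t\mu^t(\tau)\ip v{\lup^t-\ell^t}\le2N\iota/\gamma$. Add this inequality and~\eqref{eq:e1} to Lemma~\ref{lem:path}. The left side becomes the sum in~\eqref{eq:reg}, so~\eqref{eq:e3} and $\log(NA)\le2\iota$ yield
\[
\Reg(T)\le\frac{2N\iota}\eta+\kappa\Big(HT+\frac{2N\iota}\gamma\Big)+\frac{2N\iota}\gamma+H\sqrt{T\iota}.
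\]
Let $R=\sqrt{NT\iota}$. The chosen parameters give $N\iota/\eta=H^2R$, $2N\iota/\gamma=HR$ and $\kappa=(H+4)R/T$. If $R\le T$, the right side is at most
\[
2H^2R+2H(H+4)R+HR+HR\le14H^2R .
\]
If $R>T$, then $\Reg(T)\le HT\le HR$ holds trivially.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:path}

\paragraph{The algorithm as nested Hedge}
Build a tree whose root has weight $1/N$ and action set $\cS$. Below each action $\tau\in\cS_g$, attach a separate copy of the subtree rooted at $x_\tau$, with weights $w_g$. Write $(\tau,\sigma)$ for the copy of $\sigma$, and assign the losses
\[
L^t(\tau)=\ip{I-E_\tau}{\tM^t}\ge0,\qquad L^t(\tau,\sigma)=\tM^t_{\sigma,\tau}\ge0 .
\]
A policy on this tree is a pair $z=(\lambda,m)$, with $z(\tau)=\lambda_\tau$ and $z(\tau,\sigma)=\lambda_\tau m_\tau(\sigma)$. Its loss is $\ip z{L^t}=\ip{\sum_\tau\lambda_\tau\phi_{\tau\to m_\tau}}{\tM^t}$. On the copy below $\tau$, the recursion~\eqref{eq:nested} is that of Algorithm~\ref{alg}, with $Q^t=-G^t_\tau/\eta$ and $V^t=-F^t_\tau/\eta$. At the root it gives $\lambda^t$. Hence nested Hedge plays $z^t=(\lambda^t,m^t)$. By Lemma~\ref{lem:balance}, $D\le N\log N+N\log A$.

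\paragraph{Bound on the estimated losses}
Let
\[
b^t:=w+\sum_{g=1}^H\sum_{\tau\in\cS_g}\mu^t(\tau)m^t_\tau,\qquad \llo^t:=\frac{c^t}{\mu^t+\gamma b^t}\le\lup^t .
\]
Since $w\le\sum_h\mu^{\star,h}$, Lemma~\ref{lem:mass} shows that $b^t$ has mass at most $2H$. Comparing denominators,
\begin{equation}\label{eq:sandwich}
\llo^t(\mu^t)^\top\le\tM^t\le\lup^t(\mu^t)^\top .
\end{equation}
Take inner products with the nonnegative matrix $\phi^t$, and use $\phi^t\mu^t=\mu^t$:
\begin{equation}\label{eq:learner}
\|c^t\|_1-\gamma\ip{b^t}{\llo^t}=\ip{\mu^t}{\llo^t}\le\ip{\phi^t}{\tM^t}\le\ip{\mu^t}{\lup^t}\le\|c^t\|_1\le H.
\end{equation}
For a comparator, \eqref{eq:sandwich} and $\mu^t(\sigma)\lup^t(\sigma)\le c^t(\sigma)$ give
\begin{equation}\label{eq:comparator}
\ip{\phi_{\tau\to v}}{\tM^t}\le\ip{\phi_{\tau\to v}\mu^t}{\lup^t}\le\|c^t\|_1-\|E_\tau c^t\|_1+\mu^t(\tau)\ip v{\lup^t}.
\end{equation}

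\paragraph{Bound on the stability term}
At the root, $q^t(\tau)=\ip{\phi_{\tau\to m^t_\tau}}{\tM^t}\le\ip{\phi_{\tau\to m^t_\tau}\mu^t}{\lup^t}$. For $\tau\in\cS_g$ and $h\ge g$, let $m^t_{\tau,h}\in\Pi^{x_\tau}$ follow $\mu^{\star,h}$ in layers $g,\dots,h$ and $m^t_\tau$ afterwards. Layer $h$ of the copy below $\tau$ contributes
\[
\sum_{\sigma\in\cS_h:\,\sigma\succeq x_\tau}w_g(\sigma)\,q^t(\tau,\sigma)
=\sum_{\sigma\in\cS_h:\,\sigma\succeq x_\tau}\ \sum_{\sigma'\succeq\sigma}
\underbrace{w_g(\sigma)\frac{m^t_\tau(\sigma')}{m^t_\tau(\sigma)}}_{=\,m^t_{\tau,h}(\sigma')}\tM^t_{\sigma',\tau}
\le\mu^t(\tau)\ip{m^t_{\tau,h}}{\lup^t},
\]
by~\eqref{eq:sandwich} and because each $\sigma'$ occurs at most once. Therefore
\begin{equation}\label{eq:stab}
\sum_j\omega_jq^t(j)\le\ip{d^t}{\lup^t},\qquad
d^t:=\frac1N\sum_{\tau\in\cS}\phi_{\tau\to m^t_\tau}\mu^t+\sum_{1\le g\le h\le H}\ \sum_{\tau\in\cS_g}\mu^t(\tau)m^t_{\tau,h}.
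\end{equation}
The first term of $d^t$ is an average of policies. By Lemma~\ref{lem:mass}, $d^t$ has mass at most $1+H(H+1)/2\le2H^2$.

\paragraph{Combining the bounds}
For any $\tau$ and $v\in\Pi^{x_\tau}$,
\[
\sum_t\Big[\|E_\tau c^t\|_1-\mu^t(\tau)\ip v{\lup^t}-\gamma\ip{b^t}{\lup^t}\Big]
\overset{(i)}\le\sum_t\ip{\phi^t-\phi_{\tau\to v}}{\tM^t}
\overset{(ii)}\le\frac{N\log(NA)}\eta+\frac{\eta H}2\sum_t\ip{d^t}{\lup^t}.
\]
Step (i) subtracts~\eqref{eq:comparator} from the lower bound in~\eqref{eq:learner} and uses $\llo^t\le\lup^t$. Step (ii) is Lemma~\ref{lem:hedge} for the policy that chooses $\tau$ and then follows $v$, combined with~\eqref{eq:stab} and $\ip{z^t}{L^t}=\ip{\phi^t}{\tM^t}\le H$. The lemma follows with $u^t:=\gamma b^t+\frac{\eta H}2d^t$. This vector has mass at most $\kappa$, and it is predictable because it depends only on $\mu^t$ and $m^t$. \qed

\subsection{Proof of Lemma~\ref{lem:ix}}\label{sec:ix}

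Fix $t$, and let $\xi_\sigma:=\gamma w(\sigma)\big(\lup^t(\sigma)-\ell^t(\sigma)\big)$. We first show that $\E_te^{\xi_\sigma}\le1$. Write $\alpha=\gamma w(\sigma)$, and drop $t$ and $\sigma$ from the notation. If $\mu=0$, then $\lup=0$ almost surely and the claim is clear. Otherwise, $c\le1$ and $r/(1+r)\le\log(1+r)$ give
\[
\alpha\lup=\frac{\alpha c}{\mu+\alpha}\le\frac{\alpha c}{\mu+\alpha c}\le\log\Big(1+\frac{\alpha c}\mu\Big).
\]
By~\eqref{eq:c}, $\E_te^{\alpha\lup}\le1+\alpha\ell\le e^{\alpha\ell}$, as claimed.

The weights $\theta_\sigma:=f^t(\sigma)/(Bw(\sigma))$ are predictable and nonnegative, with sum at most $1$. By convexity of the exponential,
\[
\E_t\exp\Big\{\frac\gamma B\ip{f^t}{\lup^t-\ell^t}\Big\}
=\E_t\exp\Big\{\sum_\sigma\theta_\sigma\xi_\sigma\Big\}
\le1-\sum_\sigma\theta_\sigma+\sum_\sigma\theta_\sigma\E_te^{\xi_\sigma}\le1 .
\]
Hence $\exp\{\frac\gamma B\sum_{t\le T}\ip{f^t}{\lup^t-\ell^t}\}$ has expectation at most $1$. By Markov's inequality, it exceeds $e^{2\iota}$ with probability at most $e^{-2\iota}$. \qed

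\end{document}
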